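\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{hyp}[theo]{Hypothesis}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\pP}{\mathbb P}
\newcommand{\sP}{\mathscr P}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bv}{\bm v}
\newcommand{\bh}{\bm h}
\newcommand{\bs}{\bm s}
\newcommand{\bg}{\bm g}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\title[The price of mismatch below the spectral threshold]{The price of mismatch below the spectral threshold:\\ rigidity and exceptional priors in rank-one matrix estimation}
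\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask which mismatched estimators of a rank-one spike reach the information-theoretic threshold. The signal has i.i.d.\ bounded centered entries, and we assume that this threshold lies strictly below the spectral one. We prove that in Gaussian noise, maximum likelihood over a finite alphabet, with any permutation-invariant penalty, stays uncorrelated with the signal on an interval above the threshold. For posteriors with a mismatched compactly supported prior and mismatched noise, we give a necessary and sufficient condition for reaching the threshold, in terms of the Parisi solution of the model without signal. If the true prior is finitely supported or atomless, it follows that every wrong temperature and every reweighting of the prior bounded above and below strictly raises the threshold, apart from trivial modifications of the Bayes posterior. In the other direction, we construct for every signal law as above infinitely many wrong priors that reach the threshold exactly.
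\end{abstract}

\maketitle

\section{Introduction}

A basic question about an estimator of a low-rank matrix is how strong the signal must be before the estimator finds any of it. We study it in the spiked Wigner model, where one observes $Y=\sqrt{\lambda/N}\,\bx^0(\bx^0)^{\mathsf T}+W$ and the entries of $\bx^0$ are drawn independently from a bounded centered law $\pP_0$ of unit variance. The top eigenvector of $Y$ correlates with $\bx^0$ when $\lambda>1$. The Bayes-optimal posterior does so above a threshold $\lambda_*\le1$, which no estimator can improve \cite{BDM,LM}. For sparse PCA and other problems with sparse or unbalanced signals, $\lambda_*<1$.

A statistician usually works with a prior and a likelihood that did not generate the data, or maximizes the likelihood instead of averaging over it. Guionnet, Ko, Krzakala and Zdeborov\'a \cite{GKKZ} proved that such mismatched posteriors reduce to a Sherrington--Kirkpatrick (SK) model with three parameters, and obtained a large deviation principle for their overlap with the signal. Their rate function assigns to each mismatched model a recovery threshold $\lambda_c\ge\lambda_*$. We ask how far this threshold can be lowered by the choice of the model, and in particular when it equals $\lambda_*$. The difficulty is that $\lambda_c$ is the crossing point of two Parisi-type free energies. Either may have infinitely many levels of replica symmetry breaking, and neither can be evaluated explicitly.

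Assuming $\lambda_*<1$, we prove the following.
\begin{itemize}
\item Theorem~\ref{thm:ML} shows that maximum likelihood never reaches $\lambda_*$. For each finite alphabet there is an interval above $\lambda_*$ on which maximum likelihood, MAP and least squares all fail, whatever their hyperparameters. This holds even when the model is correctly specified.
\item Theorem~\ref{thm:crit} characterizes the mismatched posteriors with $\lambda_c=\lambda_*$: the Parisi solution of the model without signal must begin with an exact rescaled copy of the Bayes-optimal one. Corollary~\ref{cor:strict} deduces strict lower bounds for wrong temperatures and reweighted priors, when $\pP_0$ is finitely supported or atomless.
\item Theorem~\ref{thm:conv} shows that these lower bounds do not extend to all wrong priors. Suitably tilted convolution powers of $\pP_0$ reach $\lambda_*$ exactly.
\end{itemize}

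Mismatched estimation has been solved for Gaussian priors in \cite{PM} and for a Rademacher prior in \cite{CCM}. Chen and Issa \cite{CI} extended the large deviation principle of \cite{GKKZ} to vector spins and general observables, and we use their form of the rate function. Grant, Jagannath and Ko \cite{GJK} derived variational formulas for pseudo-maximum likelihood estimators. These works provide the formulas whose equality case we determine. Bounds on the threshold of exhaustive search in sparse PCA were given in \cite{BMVVX}. For spherical tensor PCA, Jagannath, Lopatto and Miolane \cite{JLM} showed that maximum likelihood does reach the information-theoretic threshold, so Theorem~\ref{thm:ML} is not a general feature of discontinuous transitions.

In spin glass language, the inequality $\lambda_c\ge\lambda_*$ goes back to Nishimori \cite{Nis}, and strict inequality at low temperature is called reentrance. For Ising spins, reentrance is the subject of the recent preprints \cite{Nis26,Pei}. We know of no earlier characterization of equality over all priors, and of no earlier proof of a strict gap for maximum likelihood at every fixed sparsity with $\lambda_*<1$.

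Our proof does not solve the Parisi problem. Suppose that the informative and uninformative phases have the same free energy at $\lambda_*$. We slightly weaken the matrix signal and add a little side information, in proportions that make the correlation of the informative phase unattainable by any estimator. This forces an inequality between the susceptibilities of the two phases, and monotonicity of the Parisi order parameter forces the reverse inequality. The comparison is made at the level of barycenters of the Gibbs measure, as in the generalized TAP approach of Subag and of Chen, Panchenko and Subag \cite{CPS}. It uses Guerra's bound \cite{Gue}, Bolthausen's iteration \cite{Bol}, and the control and duality arguments of \cite{AC,CHL,Mou2}.

Section~\ref{sec:setting} states the results. Section~\ref{sec:parisi} collects properties of the Parisi functional, and Section~\ref{sec:rigid} proves the rigidity statement behind the lower bounds. The three theorems are proved in Sections~\ref{sec:ML}, \ref{sec:crit} and~\ref{sec:conv}.

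\section{Setting and main theorems}\label{sec:setting}

Let $W$ be a GOE matrix, with entries of variance $1$ off the diagonal and $2$ on it. Let $\bx^0\sim\pP_0^{\otimes N}$ be independent of $W$, and set
\[
Y=\sqrt{\frac\lambda N}\,\bx^0(\bx^0)^{\mathsf T}+W,\qquad R_{1,1}=\frac{|\bx|^2}N,\qquad R_{1,0}=\frac{\langle\bx,\bx^0\rangle}N .
\]
A \emph{model} is a triple $(\pP_X,\beta,\beta_S)$ with $\beta>0$ and $\beta_S\in\R$. Its posterior is proportional to
\begin{equation}\label{eq:post}
\exp\Big(\frac{\beta}{2\sqrt N}\langle\bx,Y\bx\rangle+\frac{\beta_S}4NR_{1,1}^2\Big)\,d\pP_X^{\otimes N}(\bx).
\end{equation}
The Bayes-optimal model is $(\pP_0,\sqrt\lambda,-\lambda)$. Up to diagonal terms of order $\sqrt N$, \eqref{eq:post} is the Gibbs measure of \cite{GKKZ} with parameters $(\beta,\beta_{SNR},\beta_S)=(\beta,\beta\sqrt\lambda,\beta_S)$.

\begin{hyp}[Priors]\label{hyp:prior}
$\pP_0$ and $\pP_X$ have compact support, $\pP_0$ has mean $0$ and variance $1$, and $\pP_X$ is not a point mass.
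\end{hyp}

Throughout, $z$ is a standard Gaussian variable independent of $x^0\sim\pP_0$. Let $D_0(\gamma)$ be the relative entropy of $\sqrt\gamma x^0+z$ with respect to $z$. By \cite{LM}, the information-theoretic threshold is
\[
\lambda_*=\inf_{\gamma>0}\frac{\gamma^2}{4D_0(\gamma)} .
\]
The ratio tends to $1$ as $\gamma\to0$ and to infinity as $\gamma\to\infty$, so $0<\lambda_*\le1$.

\begin{hyp}[Recovery Below the Spectral Threshold]\label{hyp:hard}
$\lambda_*<1$.
\end{hyp}

Both hypotheses are in force from now on, except in Remark~\ref{rem:cont}.

\subsection{Main results}

Our first result concerns estimators defined by optimization.

\begin{theo}[Lower Bound for Maximum Likelihood]\label{thm:ML}
For every finite set $\Omega\subset\R$ there is $\delta=\delta(\pP_0,\Omega)>0$ such that for each $\lambda<\lambda_*+\delta$ the following holds almost surely. If $\hat\bx_N\in\Omega^N$, and no permutation of the coordinates of $\hat\bx_N$ increases $\langle\hat\bx_N,Y\hat\bx_N\rangle$, then
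\[
\lim_{N\to\infty}\frac1N\langle\hat\bx_N,\bx^0\rangle=0 .
\]
\end{theo}

The theorem covers every maximizer over $\Omega^N$ of $\langle\bx,Y\bx\rangle$ minus a permutation-invariant penalty. The penalty may take the value $+\infty$ and may depend on $N$ and on the data.

We turn to posteriors. By \cite[Theorems 2.6 and 2.7]{GKKZ}, there is an upper semicontinuous function $\varphi_\lambda(S,M)$ such that the free energy of \eqref{eq:post} converges to $F(\lambda)=\max\varphi_\lambda$, and $(R_{1,1},R_{1,0})$ satisfies an almost sure large deviation principle with rate function $F(\lambda)-\varphi_\lambda$. Moreover $\varphi_\lambda=\varphi_0+\beta\sqrt\lambda M^2/2$. The \emph{recovery threshold} of the model is
\[
\lambda_c=\sup\{\lambda\ge0:F(\lambda)=F(0)\}.
\]
For $\lambda<\lambda_c$ every maximizer of $\varphi_\lambda$ has $M=0$, so $R_{1,0}\to0$ under the posterior. For $\lambda>\lambda_c$ no maximizer has $M=0$, so $|R_{1,0}|$ stays away from $0$.

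It is convenient to rescale the signal to its critical strength. Put
\[
y=\lambda_*^{1/4}x^0,\qquad \ell_\gamma(h)=\log\E\,e^{hy-\gamma y^2/2},\qquad D(\gamma)=\E\,\ell_\gamma(\gamma y+\sqrt\gamma z).
\]
Then $D(\gamma)$ is the relative entropy of $\sqrt\gamma y+z$ with respect to $z$, and
\begin{equation}\label{eq:crit}
D(\gamma)\le\frac{\gamma^2}4\quad\text{for all }\gamma\ge0,\qquad \E y^2=\sqrt{\lambda_*}<1 .
\end{equation}
We call $\gamma>0$ a \emph{contact point} if $D(\gamma)=\gamma^2/4$. One exists by Hypothesis~\ref{hyp:hard}.

Next we define the Parisi functional. Let $T>0$, let $f$ be convex and Lipschitz, and let $\zeta:[0,T)\to[0,\infty)$ be nondecreasing, right-continuous and integrable. Let $\Phi=\Phi_{f,\zeta}$ solve
\[
\partial_t\Phi+\tfrac12\big(\Phi_{hh}+\zeta(t)\Phi_h^2\big)=0,\qquad\Phi(T,\cdot)=f,
\]
and for a random variable $h$ set
\[
\sP(f,\zeta;h)=\E\,\Phi_{f,\zeta}(0,h)-\frac12\int_0^Tt\,\zeta(t)\,dt .
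\]
For a compactly supported finite measure $P$, we take $T>\max_{\supp P}x^2$ and
\[
f_P(h)=\log\int e^{hx-Tx^2/2}\,dP(x)+\frac{T^2}4 .
\]
A \emph{null Parisi solution} of $P$ is a pair $(\zeta^0,\Phi^0)$, where $\zeta^0$ minimizes $\sP(f_P,\cdot\,;0)$ over $\zeta\le1$ and $\Phi^0=\Phi_{f_P,\zeta^0}$.

Replacing $x$ by $\sqrt\beta x$ turns $(\beta,\beta_S)$ into $(1,\beta_S/\beta^2)$ and does not change $\lambda_c$. It therefore suffices to state the criterion for $\beta=1$.

\begin{theo}[Models That Reach the Threshold]\label{thm:crit}
Every model $(\pP_X,1,\beta_S)$ has $\lambda_c\ge\lambda_*$. Equality holds if and only if there are a maximizer $(S,0)$ of $\varphi_0$, a null Parisi solution $(\zeta^0,\Phi^0)$ of $e^{(1+\beta_S)Sx^2/2}\pP_X$, a contact point $\gamma$ and a number $m\in(0,1]$ such that $q=\gamma/m<T$ and, for one choice of sign,
\begin{equation}\label{eq:copy}
\zeta^0=m\ \text{ on }[0,q),\qquad\Phi^0(q,h)=\frac1m\,\ell_\gamma(\pm\sqrt m\,h)+\mathrm{const}\quad\text{for all }h\in\R .
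\end{equation}
\end{theo}

Condition \eqref{eq:copy} can often be refuted without knowing $\zeta^0$, by letting $h\to\pm\infty$.

\begin{coro}[Wrong Weights and Wrong Temperatures]\label{cor:strict}
Let $\pP_0$ be finitely supported or atomless, and let $c\,\pP_0\le\pP_X\le C\,\pP_0$ for some $c,C>0$. Then the model $(\pP_X,\beta,\beta_S)$ has $\lambda_c>\lambda_*$, unless $\beta^2=\lambda_*$ and $e^{(\beta^2+\beta_S)x^2/2}\pP_X$ is proportional to $\pP_0$ or to its reflection.
\end{coro}

In the excluded case, \eqref{eq:post} is, up to $\bx\mapsto-\bx$, the Bayes posterior for $\lambda_*$ multiplied by $\exp(\frac14(\beta^2+\beta_S)N(R_{1,1}-1)^2)$. One might guess that these are the only models that ever reach $\lambda_*$. This is false for every $\pP_0$ satisfying our hypotheses.

\begin{theo}[Exceptional Priors]\label{thm:conv}
Let $\gamma$ be a contact point and $n\ge2$. Let $Q_n$ be the law of $(y_1+\dots+y_n)/\sqrt n$, where the $y_i$ are independent with the law of $y$ tilted by $e^{-\gamma y^2/2}$. Define
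\[
d\pP_n(x)\propto e^{n\gamma x^2/2}\,dQ_n(x).
\]
Then the model $(\pP_n,1,-1)$ has $\lambda_c=\lambda_*$. Its Parisi measure without signal is $\frac1n\delta_0+(1-\frac1n)\delta_{n\gamma}$.
\end{theo}

The gaps in Theorem~\ref{thm:ML} and Corollary~\ref{cor:strict} are not explicit. We do not claim that the priors $\pP_n$ exhaust the solutions of \eqref{eq:copy}.

\begin{rem}
For a channel and a likelihood satisfying the hypotheses of \cite[Corollary 2.9]{GKKZ}, with $\beta>0$ and $\beta_{SNR}\ge0$, the rate function is that of \eqref{eq:post} with $\lambda=\beta_{SNR}^2/\beta^2$. By Cauchy--Schwarz, this is at most the Fisher information of the channel. Our lower bounds on $\lambda_c$ therefore apply to these non-Gaussian problems too.
\end{rem}

\subsection{Examples}

\subsubsection{Sparse PCA} If $\pP_0$ is discrete with Shannon entropy $\Ent(\pP_0)$, then $D_0(\gamma)\ge\gamma/2-\Ent(\pP_0)$, which gives $\lambda_*\le4\Ent(\pP_0)$. So Hypothesis~\ref{hyp:hard} holds for the sparse Rademacher prior of density $p$ when $p$ is small. By Theorem~\ref{thm:ML}, exhaustive search over the sign vectors with $\lfloor pN\rfloor$ nonzero entries fails on an interval of $\lambda$ where the Bayes posterior succeeds.

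\subsubsection{A wrong noise level} A statistician who knows $\pP_0$ but assumes the signal-to-noise ratio $\lambda'$ uses the model $(\pP_0,\sqrt{\lambda'},-\lambda')$. If $\pP_0$ is finitely supported or atomless, its threshold exceeds $\lambda_*$ for every $\lambda'\ne\lambda_*$. This proves reentrance at every temperature below the Nishimori point.

\subsubsection{Unbalanced two-point signals} If $\pP_0$ has two atoms, then $\pP_n$ has $n+1$ equally spaced atoms. Thus, at the correct noise level, a generic small error in the two weights of the prior raises the threshold, while a well-chosen prior with the wrong number of atoms does not.

\subsection{Outline of the proofs}

Let $\Lambda(\mu)$ be the free energy, or the ground state energy, of an SK model in the random field $\mu\by$, where $\by=\lambda_*^{1/4}\bx^0$. The bound $\lambda_c\ge\lambda_*$ comes from the inequality $\Lambda(\mu)\le\Lambda(0)+\mu^2/2$ (Lemma~\ref{lem:quad}). The main step, Proposition~\ref{prop:rigid}, shows that equality at some $\mu\ne0$ implies \eqref{eq:copy}, at positive and at zero temperature. At zero temperature on a finite alphabet, the two sides of \eqref{eq:copy} have incompatible tails, which leads to Theorem~\ref{thm:ML}. The priors $\pP_n$ satisfy \eqref{eq:copy} by construction, and the optimality of the corresponding order parameter follows from the entropy power inequality.

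\section{The Parisi functional in a random field}\label{sec:parisi}

We write $H(\bx)=\langle\bx,W\bx\rangle/(2\sqrt N)$, and $f^*$ for the Legendre transform of $f$.

\subsection{Known facts}

We use the following standard properties of the Parisi equation. See \cite{AC,JT}, and \cite{CHL,JS} for nonsmooth $f$ and unbounded $\zeta$. Assume that $f$ is not affine.

The solution $\Phi$ is monotone in $f$, and is Lipschitz in $(f,\zeta)$ for the uniform and $L^1$ norms. The difference $\Phi(t,\cdot)-f$ is bounded and tends to $0$ uniformly as $t\uparrow T$. For $t<T$, $\Phi(t,\cdot)$ is smooth and $\Phi_{hh}>0$. For $s<s'<T$, the spatial derivatives of $\Phi$ on $[0,s]\times\R$ are bounded in terms of the Lipschitz constant of $f$, upper bounds on $T$ and $\zeta(s')$, and a lower bound on $s'-s$.

Let $B$ be a Brownian motion, $v$ a bounded progressive process, and $X^v_t=h+B_t-B_s+\int_s^t\zeta v$. It\^o's formula gives
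\begin{equation}\label{eq:control}
\Phi(s,h)=\E\Big[f(X_T^v)-\frac12\int_s^T\zeta v^2\,dt+\frac12\int_s^T\zeta\big(v_t-\Phi_h(t,X^v_t)\big)^2dt\Big].
\end{equation}
For the field $\mu y$, with $y$ independent of $B$, the optimal process is
\[
X_0=\mu y,\qquad dX_t=\zeta(t)u_t\,dt+dB_t,\qquad u_t=\Phi_h(t,X_t).
\]
The process $u$ is a bounded martingale with $du_t=\Phi_{hh}(t,X_t)\,dB_t$. Since the drift is nondecreasing in space, $X_T$ is a strictly increasing function of $X_{T/2}$ given the later increments of $B$. As $X_{T/2}$ has a density, $X_T$ has no atoms, and $u_T=f'(X_T)$. Put
\[
\Gamma(t)=\E u_t^2,\quad\chi(t)=\E\Phi_{hh}(t,X_t),\quad\chi=\chi(0),\quad M=\E[yu_0],\quad G(t)=\int_t^T(\Gamma(s)-s)\,ds .
\]
Then
\begin{equation}\label{eq:ito}
\Gamma'(t)=\E\Phi_{hh}(t,X_t)^2>0,\qquad\chi'(t)=-\zeta(t)\Gamma'(t)\quad\text{a.e.}
\end{equation}
The functional $\sP(f,\zeta;\mu y)$ is convex in $\zeta$. Its derivative in the direction $\tilde\zeta-\zeta$ is $\frac12\int(\tilde\zeta-\zeta)(\Gamma-t)\,dt$, and its derivative in $\mu$ is $M$. For the families $(f_s)$ used below, its derivative in $s$ at $0$ is $\E[\partial_sf_s|_{s=0}(X_T)]$. Indeed, by \eqref{eq:control} the increment lies between the expectations of $f_s-f_0$ at the two optimal endpoints, and these endpoints depend continuously on $s$ in probability.

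\subsection{Minimizers}

We treat two cases in parallel.

\emph{Case (P): positive temperature.} Let $P$ be a compactly supported finite measure that is not a point mass, and
\[
\Lambda_P(\mu)=\lim_{N\to\infty}\frac1N\log\int e^{H(\bx)-NR_{1,1}^2/4+\mu\langle\by,\bx\rangle}\,dP^{\otimes N}(\bx).
\]
The \emph{admissible pairs} are $(f_P,\zeta)$ with $\zeta\le1$. We view $\zeta$ as the distribution function of a probability measure $\zeta(dt)$ on $[0,T]$. The value of $\sP$ does not depend on $T$ as long as $[0,T]$ contains the support of this measure.

\emph{Case (Z): zero temperature.} Let $\pi$ be a finitely supported probability measure that is not a point mass, and $T=\int a^2\,d\pi(a)$. Let $\Sigma(\pi_N)$ be the set of vectors with empirical measure $\pi_N$, where $\pi_N\to\pi$ and $\supp\pi_N=\supp\pi$. Put
\[
\Lambda_\pi(\mu)=\lim_{N\to\infty}\frac1N\max_{\bx\in\Sigma(\pi_N)}\big(H(\bx)+\mu\langle\by,\bx\rangle\big).
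\]
The admissible pairs are $(f_V,\zeta)$, with no upper bound on $\zeta$, where
\[
f_V(h)=\max_{a\in\supp\pi}\big(ah-V(a)\big),\qquad\int V\,d\pi=0 .
\]

We need Guerra's bound in the following form.

\begin{lem}[Guerra's Bound on a Permutation Class]\label{lem:guerra}
Let $\Sigma_N$ be the set of permutations of a deterministic vector $\bv^N$ with uniformly bounded entries and $|\bv^N|^2/N\to q>0$. Let $\bh$ have i.i.d.\ integrable entries, independent of $W$. For every convex Lipschitz $\Psi$ and every $\zeta$ on $[0,q)$ as in Section~\ref{sec:setting}, almost surely
\[
\limsup_{N\to\infty}\frac1N\max_{\bv\in\Sigma_N}\big(H(\bv)+\langle\bh,\bv\rangle\big)\le\sP(\Psi,\zeta;h_1)+\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\Psi^*(v_i^N),
\]
where $\sP$ is taken with horizon $q$.
\end{lem}

\begin{proof}
By continuity we may assume that $\zeta$ is a step function. We work with horizon $|\bv^N|^2/N$, which changes $\sP$ by $o(1)$. For $K>\sup\zeta$, let $(w_\alpha)$ be the Ruelle cascade with parameters $\zeta/K$ and $\bm Z(\alpha)$ its Gaussian fields. Conditionally on $\bh$, Guerra's interpolation \cite{Gue}, \cite[Chapter 3]{Pan} gives
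\[
\frac1K\E\log\sum_{\bv\in\Sigma_N}e^{K(H(\bv)+\langle\bh,\bv\rangle)}\le\frac1K\E\log\sum_\alpha w_\alpha\sum_{\bv\in\Sigma_N}e^{K\langle\bh+\bm Z(\alpha),\bv\rangle}-\frac N2\int t\zeta\,dt .
\]
Now use $\langle\bh+\bm Z,\bv\rangle\le\sum_i\Psi(h_i+Z_i)+\sum_i\Psi^*(v_i^N)$ and the cascade recursion \cite[Theorem 2.9]{Pan}. The first term on the right is at most $K^{-1}\log N!+\sum_i\Phi_{\Psi,\zeta}(0,h_i)+\sum_i\Psi^*(v^N_i)$. Let $K\to\infty$, and conclude by Gaussian concentration and the law of large numbers.
\end{proof}

\begin{lem}[Optimality Conditions]\label{lem:min}
In both cases the limit $\Lambda(\mu)$ exists almost surely and equals the minimum of $\sP(f,\zeta;\mu y)$ over admissible pairs. Let $(f,\zeta)$ be a minimizer and $q=\inf\{t:\zeta(t)>0\}$. Then
\begin{equation}\label{eq:opt}
q<T,\qquad\Gamma(q)=q,\qquad\chi^2\le\Gamma'(q)\le1,\qquad\Lambda'(\mu)=M,
\end{equation}
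and $\E\tilde f^*(u_T)\le\E f^*(u_T)$ for every admissible $\tilde f$. In case (P), with $S=\chi(T)+\Gamma(T)$,
\begin{equation}\label{eq:idP}
\chi=S-\int t\,\zeta(dt),\qquad\E[X_Tu_T]-TS=\mu M-\int t^2\,\zeta(dt).
\end{equation}
In case (Z),
\begin{equation}\label{eq:idZ}
\chi=\int_0^T\zeta\,dt,\qquad\Lambda(\mu)=\mu M+\int_0^Tt\zeta\,dt .
\end{equation}
\end{lem}

\begin{proof}
We begin with three observations valid in both cases once a minimizer is known to exist. The convex function $\Lambda$ is touched from above by $\sP(f,\zeta;\cdot\,y)$, so $\Lambda'(\mu)=M$. Since $\zeta=0$ on $[0,q)$, \eqref{eq:ito} gives $\chi=\chi(q)\le\Gamma'(q)^{1/2}$. Finally, since $u$ is a martingale,
\begin{equation}\label{eq:Xu}
\E[X_Tu_T]=\mu M+\int_0^T\zeta\Gamma\,dt+\int_0^T\chi(t)\,dt .
\end{equation}

\emph{Case (P).} The formula for $\Lambda_P$ is \cite[Proposition 2.1]{CI}, and the minimum is attained by compactness. By convexity, $\zeta$ is a minimizer if and only if $\zeta(dt)$ is supported on minimizers of $G$. Since $G'(T)=T-\Gamma(T)>0$ and $G'(0)=-\Gamma(0)\le0$, each minimizer $t$ of $G$ satisfies $t<T$, $\Gamma(t)=t$ and $\Gamma'(t)\le1$. This gives \eqref{eq:opt}, and shows that $\zeta(dt)$ is supported in $[0,S]$. By \eqref{eq:ito},
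\begin{gather*}
\chi=\chi(T)+\int\big(\Gamma(T)-\Gamma(t)\big)\,\zeta(dt),\\
\int_0^T\big(\zeta\Gamma+\chi(t)\big)\,dt=T\chi(T)+\int\big(T\Gamma(T)-t\Gamma(t)\big)\,\zeta(dt).
\end{gather*}
Together with \eqref{eq:Xu}, these give \eqref{eq:idP}.

\emph{Case (Z): existence.} Since $f_V^*\le V$ on $\supp\pi$, Lemma~\ref{lem:guerra} bounds the upper limit by $\inf\sP$. Let $\underline\Lambda$ be the lower limit. We construct an admissible pair with $\sP\le\underline\Lambda$.

Let $k=|\supp\pi|$ and $K>0$. Let $P_V$ give mass $k^{-1}e^{-KV(a)}$ to the point $\sqrt Ka$, for $a\in\supp\pi$. The convex function $V\mapsto\Lambda_{P_V}(\sqrt K\mu)$ is differentiable, because it has a smooth majorant touching it at each point. The G\"artner--Ellis lower bound for the empirical measure therefore gives
\[
K\underline\Lambda-\frac{K^2T^2}4\ge\inf_{\int Vd\pi=0}\Lambda_{P_V}(\sqrt K\mu).
\]
Constant configurations show that this function is at least $K\max(-V)-C_K$, so the infimum is attained at some $V$. Differentiating in the direction $a^2-T$ gives $S=KT$. By case (P), the minimizer $\zeta(dt)$ is supported in $[0,KT]$, and $\int_0^{KT}\zeta\,dt=\chi\le1$. Put
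\[
\zeta_K(t)=K\zeta(Kt),\qquad V_K(a)=V(a)+\tfrac12KT(a^2-T).
\]
With horizon $KT$ we have $f_{P_V}(h)\ge Kf_{V_K}(h/\sqrt K)-\log k-K^2T^2/4$. Rescaling the equation gives
\[
\underline\Lambda\ge\sP(f_{V_K},\zeta_K;\mu y)-\frac{\log k}K,\qquad\int_0^T\zeta_K\,dt\le1 .
\]
By Jensen's inequality, $\sP(f_{V_K},\zeta_K;\mu y)\ge\max(-V_K)-T/2$, so $V_K$ stays bounded as $K\to\infty$. Along a subsequence, $V_K\to V_\infty$ and $\zeta_K\,dt\to\zeta_\infty\,dt+c\,\delta_T$, with $\zeta_K\to\zeta_\infty$ in $L^1[0,s]$ for each $s<T$. Let $V=V_\infty-c(a^2-T)/2$. Constant controls in \eqref{eq:control} give, uniformly in $h$,
\[
\Phi_{f_{V_K},\zeta_K}(s,h)\ge\max_a\Big(ah-V_K(a)+\frac{a^2}2\int_s^T\zeta_K\,dt\Big)\ge f_V(h)+\frac{cT}2-o(1).
\]
Solve the equation on $[0,s]$, and let $K\to\infty$ and then $s\uparrow T$. Since $\int t\zeta_K\,dt\to\int t\zeta_\infty\,dt+cT$, we obtain $\underline\Lambda\ge\sP(f_V,\zeta_\infty;\mu y)$.

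\emph{Case (Z): identities.} Let $(f_V,\zeta)$ be any minimizer. Varying $V$ shows that $u_T$ has law $\pi$. Hence $\Gamma(T)=T$, and
\[
\E f_{\tilde V}^*(u_T)\le\E\tilde V(u_T)=0=\E V(u_T)=\E f_V^*(u_T).
\]
Varying $\zeta$ shows that $G\ge0$, with equality on the support of $\zeta(dt)$. As before, $\Gamma(t)=t$ and $\Gamma'(t)\le1$ at the support points $t<T$.

We claim that $\chi(T-)=0$. Since $G\ge0$, there are times $t\uparrow T$ with $\E(u_T-u_t)^2=T-\Gamma(t)\le T-t$. As $u_T$ takes finitely many values, comparison with a conditionally independent copy gives $\E|u_T-u_t|^{3/2}\le C\,\E(u_T-u_t)^2$. Because $\chi(\cdot)$ is nonincreasing, H\"older's inequality yields
\[
(T-t)\chi(T-)\le\int_t^T\chi(s)\,ds=\E\big[(u_T-u_t)(B_T-B_t)\big]\le C(T-t)^{7/6},
\]
which proves the claim.

Thus $\chi(t)=\int_t^T\zeta\,d\Gamma$. Since $\chi>0$, $\zeta$ is not identically zero, and \eqref{eq:opt} follows. For $t$ in the support of $\zeta(dt)$, the relations $\Gamma(t)=t$ and $G(t)=0$ give $\int_t^Td\Gamma=T-t$ and $\int_t^Ts\,d\Gamma(s)=\int_t^Ts\,ds$. Integrating against $\zeta(dt)$, we find
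\[
\chi=\int\zeta\,dt,\qquad\int\chi(t)\,dt=\int t\zeta\,dt=\int\zeta\Gamma\,dt .
\]
By \eqref{eq:control}, $\Lambda(\mu)=\E[X_Tu_T]-\frac12\int\zeta\Gamma\,dt-\frac12\int t\zeta\,dt$. Now \eqref{eq:Xu} gives \eqref{eq:idZ}.
\end{proof}

Since $y$ is centered and $\chi\le1$, a Taylor expansion of $M=\E[y\,\Phi_h(0,\mu y)]$ gives
\begin{equation}\label{eq:small}
M=\mu\chi\,\E y^2+O(\mu^2),\qquad\text{so}\qquad|\Lambda'(\mu)|\le|\mu|\big(\E y^2+C|\mu|\big).
\end{equation}
The constants depend only on $\pP_0$ and on a bound for $\Phi_{hhh}(0,\cdot)$.

\subsection{Information-theoretic bounds}

We use the Bayes-optimal formula with side information. Let $\kappa>0$ and $\eps\ge0$, let $\bz$ be an independent standard Gaussian vector, and suppose that we observe
\begin{equation}\label{eq:side}
Y^\kappa=\sqrt{\kappa/N}\,\by\by^{\mathsf T}+W,\qquad\bs=\sqrt\eps\,\by+\bz .
\end{equation}
Let $N\mathcal K_N(\kappa,\eps)$ be the relative entropy of $(Y^\kappa,\bs)$ with respect to $(W,\bz)$. Then $\mathcal K_N$ is convex in $\kappa$, and
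\begin{equation}\label{eq:RS}
\partial_\kappa\mathcal K_N=\frac{\E\|\E[\by\by^{\mathsf T}\mid Y^\kappa,\bs]\|_F^2}{4N^2},\qquad
\lim_{N\to\infty}\mathcal K_N=\sup_{\gamma\ge0}\Big(D(\gamma+\eps)-\frac{\gamma^2}{4\kappa}\Big).
\end{equation}
See \cite{LM} for $\eps=0$, and \cite{Mou} or \cite[Chapter 4]{DM} in general.

\begin{lem}[Quadratic Bound]\label{lem:quad}
In cases (P) and (Z), $\Lambda(\mu)\le\Lambda(0)+\mu^2/2$ for all $\mu$.
\end{lem}

\begin{proof}
Let $L(W)$ be the logarithm of the integral, or the maximum, that defines $\Lambda(0)$. It is a $C\sqrt N$-Lipschitz function of the matrix. By \eqref{eq:crit} and \eqref{eq:RS}, $\mathcal K_N(1,0)\to0$. The Gaussian transport-entropy inequality then gives $\E L(Y^1)=\E L(W)+o(N)$. Replacing $W$ by $Y^1$ adds $\langle\by,\bx\rangle^2/(2N)\ge\mu\langle\by,\bx\rangle-N\mu^2/2$ to the Hamiltonian. Hence $\E L(Y^1)\ge N(\Lambda(\mu)-\mu^2/2)-o(N)$.
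\end{proof}

\begin{lem}[Trading Signal for Side Information]\label{lem:trade}
Let $0<\eps<\gamma_1$ and $\sqrt\kappa=1-\eps/\gamma_1$. If $\hat\bv$ is a function of $(Y^\kappa,\bs)$ whose norm is deterministic, with $|\hat\bv|^2/N\to q$, then
\[
\limsup_{N\to\infty}\frac{\E\langle\hat\bv,\by\rangle^2}{N^2}\le\frac{q\gamma_1}{\sqrt\kappa}.
\]
\end{lem}

\begin{proof}
The supremum in \eqref{eq:RS} is nonnegative. By \eqref{eq:crit}, each maximizer therefore satisfies $\gamma+\eps\ge\gamma/\sqrt\kappa$, that is, $\gamma\le\sqrt\kappa\gamma_1$. So the right derivative in $\kappa$ of the limit is at most $\gamma_1^2/(4\kappa)$. By convexity, the same bound holds for $\limsup\partial_\kappa\mathcal K_N$. Finally, $\E\langle\hat\bv,\by\rangle^2\le|\hat\bv|^2\,\E\|\E[\by\by^{\mathsf T}\mid Y^\kappa,\bs]\|_F$.
\end{proof}

\section{Rigidity}\label{sec:rigid}

In this section we determine what equality in Lemma~\ref{lem:quad} implies.

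\begin{prop}[Rigidity]\label{prop:rigid}
In case (P) or (Z), suppose that $\Lambda(\mu)=\Lambda(0)+\mu^2/2$ for some $\mu\ne0$. Let $(f^0,\zeta^0)$ be a minimizer at zero field and $\Phi^0=\Phi_{f^0,\zeta^0}$. Then \eqref{eq:copy} holds for some $m>0$ and some contact point $\gamma$, with $q=\gamma/m<T$.
\end{prop}

Quantities attached to $(f^0,\zeta^0)$ at zero field carry the superscript $0$. For centered $h$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\sP(f^0,\zeta^0;h)\le\Lambda(0)+\frac{\chi^0}2\E h^2+C\,\E|h|^3 .
\end{equation}
Since $\chi^0\E y^2<1$, the inequality of Lemma~\ref{lem:quad} is strict for small nonzero fields. We can therefore choose $\mu\ne0$ of \emph{smallest absolute value} for which equality holds. Replacing $y$ by $-y$ if necessary, we assume $\mu>0$. Lemma~\ref{lem:quad} then gives $M=\Lambda'(\mu)=\mu$.

Let $(f,\zeta)$ be a minimizer at field $\mu y$, let $q$ be as in Lemma~\ref{lem:min}, and put
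\[
\Psi=\Phi_{f,\zeta}(q,\cdot),\qquad\eta=\Psi' .
\]
The function $\eta$ is bounded and Lipschitz. We have $X_q=\mu y+B_q$ and $u_q=\eta(X_q)$, and
\begin{equation}\label{eq:fixed}
\E[y\,\eta(X_q)]=\mu,\qquad\E\eta(X_q)^2=q,\qquad\E\eta'(X_q)=\chi,\qquad\E\eta'(X_q)^2\le1 .
\end{equation}
In particular $q>0$. Set $\gamma=\mu^2/q$.

\subsection{Two identities}

\begin{lem}[Comparison of the Two Phases]\label{lem:ids}
We have
\[
\chi^0-\chi=\int_0^T(\zeta^0-\zeta)\,dt,\qquad\mu^2=2\int_0^Tt\,(\zeta^0-\zeta)\,dt .
\]
\end{lem}

\begin{proof}
In case (Z) this follows from \eqref{eq:idZ}, together with $M=\mu$ and $\Lambda(\mu)=\Lambda(0)+\mu^2/2$.

In case (P), let $P_{\theta,b}$ be the image of $e^{\theta x^2}P$ under $x\mapsto bx$, with $(\theta,b)$ near $(0,1)$. The function $(\theta,b)\mapsto\Lambda_{P_{\theta,b}}(\mu)$ is semiconvex, because the second derivatives of the Hamiltonian in these parameters are almost surely $O(N)$. By Lemmas~\ref{lem:min} and~\ref{lem:quad}, it is bounded above by both
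\[
\sP(f_{P_{\theta,b}},\zeta;\mu y)\qquad\text{and}\qquad\sP(f_{P_{\theta,b}},\zeta^0;0)+\frac{\mu^2}2,
\]
with equality at $(0,1)$. The two majorants therefore have the same gradient there. The gradient of the first is $(S,\E[X_Tu_T]-TS)$, and that of the second is the analogous expression at zero field. By \eqref{eq:idP}, we get
\[
S=S^0,\qquad\mu^2-\int t^2\zeta(dt)=-\int t^2\zeta^0(dt).
\]
The lemma follows from the first identity in \eqref{eq:idP} and integration by parts.
\end{proof}

\subsection{A model for the barycenters}

Let $\xi_i^N$ be the $i/(N+1)$-quantile of $X_q$. Let $\Sigma_N$ be the set of permutations of $(\eta(\xi_i^N))_{i\le N}$. The empirical measure of these vectors converges to the law of $u_q$, and their squared norm is $N(q+o(1))$.

For an admissible pair $(\tilde f,\tilde\zeta)$, put $\tilde\Psi=\Phi_{\tilde f,\tilde\zeta}(q,\cdot)$ and
\[
\tau(\tilde f,\tilde\zeta)=-\E\tilde\Psi^*(u_q)-\frac12\int_q^Tt\tilde\zeta\,dt,\qquad\tau=\tau(f,\zeta),\qquad\tau^0=\tau(f^0,\zeta^0).
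\]
Here $u_q$ always refers to the pair $(f,\zeta)$. This is the analogue of the generalized TAP correction of \cite{CPS}. As $\tilde\Psi-\Psi$ is bounded, $\tilde\Psi^*\circ\eta$ is continuous and grows at most linearly. Lemma~\ref{lem:guerra} therefore gives, almost surely,
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\frac1N\max_{\bv\in\Sigma_N}\big(H(\bv)+\langle\bh,\bv\rangle\big)\le\sP(\tilde f,\tilde\zeta;h_1)-\tau(\tilde f,\tilde\zeta).
\end{equation}
Also, $\Lambda(\mu)=\E[X_qu_q]+\tau=\mu^2+q\chi+\tau$ by Gaussian integration by parts. Hence
\begin{equation}\label{eq:tie}
q\chi+\frac{\mu^2}2=\Lambda(0)-\tau .
\end{equation}

\begin{lem}[Minimality of the Correction]\label{lem:tap}
Every admissible pair satisfies $\tau(\tilde f,\tilde\zeta)\ge\tau$. If equality holds, then $\tilde\zeta=\zeta$ on $[q,T)$.
\end{lem}

\begin{proof}
The functions $\tilde\Psi'$ and $\Psi'$ have the same range, so we can define $\tilde h$ by $\tilde\Psi'(\tilde h)=u_q$. Let $\E_q$ denote conditional expectation given the past at time $q$. Apply \eqref{eq:control} to $\tilde\Phi=\Phi_{\tilde f,\tilde\zeta}$, starting from $(q,\tilde h)$ with the control $v=u$, and call the controlled process $\tilde X$. Drop the last term, and use $\tilde f(\tilde X_T)\ge u_T\tilde X_T-\tilde f^*(u_T)$. Since $u$ is a martingale,
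\[
-\tilde\Psi^*(u_q)=\tilde\Psi(\tilde h)-u_q\tilde h\ge\E_q\Big[u_T(B_T-B_q)-\tilde f^*(u_T)+\frac12\int_q^T\tilde\zeta u^2\,dt\Big].
\]
Equality holds for the pair $(f,\zeta)$. Therefore
\[
\tau(\tilde f,\tilde\zeta)-\tau\ge\E\big[f^*(u_T)-\tilde f^*(u_T)\big]+\frac12\int_q^T(\tilde\zeta-\zeta)(\Gamma-t)\,dt .
\]
The first term is nonnegative by Lemma~\ref{lem:min}. The second is the derivative of $\sP$ at its minimizer in the direction $\tilde\zeta\one_{[q,T)}-\zeta$, so it is nonnegative too.

Suppose that equality holds. Then the dropped term vanishes, so $\tilde X$ is the optimal process for $(\tilde f,\tilde\zeta)$ and $\tilde u_t=\tilde\Phi_h(t,\tilde X_t)$ is a martingale. Equality in the Fenchel inequality gives $u_T=\tilde f'(\tilde X_T)=\tilde u_T$. Thus $u=\tilde u$ on $[q,T]$, and so $\Phi_{hh}(t,X_t)=\tilde\Phi_{hh}(t,\tilde X_t)$. Applying \eqref{eq:ito} to both processes gives $\zeta\Gamma'=\tilde\zeta\Gamma'$ almost everywhere on $[q,T)$, and $\Gamma'>0$.
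\end{proof}

The next lemma produces points of $\Sigma_N$ with high energy. It is an existence statement, so the construction is allowed to use $\by$ and $\bz$.

\begin{lem}[Informative Barycenters]\label{lem:amp}
Let $\omega\in(0,1)$ and $\delta>0$. With probability tending to one there is $\bv\in\Sigma_N$ such that
\[
\frac1N\big(H(\bv),\langle\by,\bv\rangle,\langle\bz,\bv\rangle\big)\quad\text{is within $\delta$ of}\quad\big(\omega q\chi,\ \mu,\ \chi\sqrt{(1-\omega^2)q}\,\big).
\]
\end{lem}

\begin{proof}
Let $\bg^0$ have fresh independent $N(0,q)$ entries, let $\bv^{-1}=0$, and define
\[
\bv^k=\eta\big(\mu\by+\sqrt{(1-\omega^2)q}\,\bz+\omega\bg^k\big),\qquad\bg^{k+1}=\frac W{\sqrt N}\bv^k-\omega\chi\,\bv^{k-1},
\]
with $\eta$ applied to each coordinate. State evolution \cite{Bol,BMN} says that, for fixed $k$, the empirical law of the coordinates of $(\by,\bz,\bg^0,\dots,\bg^k)$ converges in probability, in quadratic Wasserstein distance, to the law of $(y,z,g_0,\dots,g_k)$. Here $(g_j)$ is a centered Gaussian sequence independent of $(y,z)$, and $g_0$ is independent of the others. The covariances are $\E g_{j+1}g_{l+1}=\E v_jv_l$, where $v_j=\eta(\mu y+\sqrt{(1-\omega^2)q}\,z+\omega g_j)$. By \eqref{eq:fixed}, each $g_j$ has variance $q$, each $(y,v_j)$ has the law of $(y,u_q)$, and $\omega\chi$ is the required Onsager coefficient.

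Let $c_k=\E g_kg_{k+1}$. Then $c_0=0$ and $c_{k+1}=\Theta(c_k)$, for a map $\Theta:[0,q]\to[0,q]$ with $\Theta(q)=q$. Gaussian integration by parts gives $|\Theta'|\le\omega^2\E\eta'(X_q)^2\le\omega^2<1$, so $c_k\to q$. For $k\ge1$,
\[
\frac{H(\bv^k)}N\longrightarrow\frac12\big(\E v_kg_{k+1}+\omega\chi\,\E v_kv_{k-1}\big)=\omega\chi c_k .
\]
Moreover $\E yv_k=\mu$ and $\E zv_k=\chi\sqrt{(1-\omega^2)q}$. Take $k$ large. The empirical law of $\bv^k$ tends to the law of $u_q$, so $\bv^k$ is at distance $o(\sqrt N)$ from $\Sigma_N$. Since $\|W\|_{op}=O(\sqrt N)$, the nearest point of $\Sigma_N$ has the required properties.
\end{proof}

\subsection{The susceptibility inequality}

\begin{lem}[Susceptibility Gap]\label{lem:susc}
We have $\tau^0=\tau$ and $\chi^0-\chi\ge\gamma$.
\end{lem}

\begin{proof}
Fix $0<\gamma_1<\gamma_2<\gamma$, and put $b=\mu/\gamma_1$ and $r_1=\sqrt{q\gamma_2}<\mu$. For small $\eps>0$, consider the data \eqref{eq:side} with $\sqrt\kappa=1-\eps/\gamma_1$. Let $\hat\bv$ maximize over $\Sigma_N$ the function
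\begin{align*}
\mathcal E(\bv)&=\frac1N\Big(\frac{\langle\bv,Y^\kappa\bv\rangle}{2\sqrt N}+b\sqrt\eps\,\langle\bs,\bv\rangle\Big)\\
&=\frac{H(\bv)+b\sqrt\eps\,\langle\bz,\bv\rangle}N+\frac{\sqrt\kappa}2R(\bv)^2+b\eps R(\bv),\qquad R(\bv)=\frac{\langle\by,\bv\rangle}N .
\end{align*}
The vector $\hat\bv$ is a function of the data. For small $\eps$ we have $\gamma_1/\sqrt\kappa<\gamma_2$, so Lemma~\ref{lem:trade} and Markov's inequality give
\begin{equation}\label{eq:markov}
\liminf_{N\to\infty}\pP\big(|R(\hat\bv)|\le r_1\big)>0 .
\end{equation}

\emph{Lower bound.} Apply Lemma~\ref{lem:amp} with $\omega^2=q/(q+b^2\eps)$. Up to an error tending to $0$ in probability, $\mathcal E(\hat\bv)$ is at least
\begin{equation}\label{eq:low}
\chi\sqrt{q(q+b^2\eps)}+\frac{\sqrt\kappa}2\mu^2+b\eps\mu=\Lambda(0)-\tau+\frac{b^2\eps}2(\chi+\gamma_1)+O(\eps^2),
\end{equation}
where we used \eqref{eq:tie}.

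\emph{Upper bound.} If $R(\bv)=r$, then
\[
\mathcal E(\bv)\le\frac{H(\bv)+\langle r\by+b\sqrt\eps\,\bz,\bv\rangle}N-\frac{r^2}2+b\eps r .
\]
The maximum over $\Sigma_N$ of the right side is Lipschitz in $r\in[-r_1,r_1]$, uniformly in $N$. So it suffices to bound it for each fixed $r$, which we do with \eqref{eq:upper}.

For $|r|\le r_0$ we use the pair $(f^0,\zeta^0)$. By \eqref{eq:taylor} and $\chi^0\le1$, the bound is at most
\[
\Lambda(0)-\tau^0+\frac{b^2\eps}2\chi^0-\frac{1-\E y^2}2r^2+b\eps r+C|r|^3+C\eps^{3/2}.
\]
If $r_0>0$ is a small enough constant, this is at most
\begin{equation}\label{eq:up}
\Lambda(0)-\tau^0+\frac{b^2\eps}2\chi^0+O(\eps^{3/2}).
\end{equation}
For $r_0\le|r|\le r_1$ we use a minimizer at field $ry$. By Lemma~\ref{lem:tap}, the bound is at most $\Lambda(r)-r^2/2-\tau+O(\sqrt\eps)$. By the minimality of $\mu$ and compactness, $\Lambda(r)-r^2/2\le\Lambda(0)-c$ on this range, with $c>0$ independent of $\eps$. So for small $\eps$ the bound on this range is strictly below \eqref{eq:low}.

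By \eqref{eq:markov}, we conclude that \eqref{eq:low} is at most \eqref{eq:up}. That is,
\[
(\tau^0-\tau)+\frac{b^2\eps}2(\chi+\gamma_1-\chi^0)\le O(\eps^{3/2}).
\]
Since $\tau^0\ge\tau$, letting $\eps\to0$ gives first $\tau^0=\tau$ and then $\chi^0-\chi\ge\gamma_1$. Finally let $\gamma_1\uparrow\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Lemmas~\ref{lem:tap} and~\ref{lem:susc} give $\zeta=\zeta^0\one_{[q,T)}$. By Lemmas~\ref{lem:ids} and~\ref{lem:susc},
\[
\int_0^q\zeta^0\,dt=\chi^0-\chi\ge\frac{\mu^2}q=\frac2q\int_0^qt\zeta^0\,dt .
\]
Thus $\int_0^q(2t-q)\zeta^0(t)\,dt\le0$. Since $\zeta^0$ is nondecreasing, it must equal a constant $m$ on $[0,q)$. Then $\mu^2=mq^2$ and $\gamma=mq$, and in particular $m>0$.

Let $\Psi^0=\Phi^0(q,\cdot)$. Solving the equation on $[0,q]$ for the pairs $(f^0,\zeta^0)$ and $(f^0,\zeta)$ gives
\begin{align*}
\Lambda(0)&=\frac1m\log\E e^{m\Psi^0(\sqrt qz)}-\frac{mq^2}4-\frac12\int_q^Tt\zeta\,dt,\\
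\Lambda(\mu)&\le\E\Psi^0(\mu y+\sqrt qz)-\frac12\int_q^Tt\zeta\,dt .
\end{align*}
We know that $\Lambda(\mu)-\Lambda(0)=mq^2/2$. The Gibbs variational principle and \eqref{eq:crit} now give
\[
\frac{mq^2}4\le\E\Psi^0(\mu y+\sqrt qz)-\frac1m\log\E e^{m\Psi^0(\sqrt qz)}\le\frac{D(\gamma)}m\le\frac{\gamma^2}{4m}=\frac{mq^2}4 .
\]
So equality holds throughout. Hence $\gamma$ is a contact point, and $e^{m\Psi^0}$ is proportional to the density of $\mu y+\sqrt qz$ with respect to $\sqrt qz$. This density is $e^{\ell_\gamma(\mu h/q)}$, and $\mu/q=\sqrt m$. The sign in \eqref{eq:copy} accounts for the possible replacement of $y$ by $-y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ML}}\label{sec:ML}

Changing $\delta N$ coordinates of a vector in $\Omega^N$ changes $H/N$ by $O(\sqrt\delta)$. Consequently $\Lambda_\pi(\mu)$ is continuous in $(\pi,\mu)$ as $\pi$ ranges over all probability measures on $\Omega$, with $\Lambda_\pi=0$ for point masses. For the same reason, the almost sure convergence defining it is uniform over empirical measures and bounded $\mu$.

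\begin{lem}[Strict Inequality at Zero Temperature]\label{lem:strict}
For every $\pi$ and every $\mu\ne0$, we have $\Lambda_\pi(\mu)<\Lambda_\pi(0)+\mu^2/2$.
\end{lem}

\begin{proof}
Otherwise $\pi$ is not a point mass, and \eqref{eq:copy} holds by Proposition~\ref{prop:rigid}. Let $a_+=\max\supp\pi$, so that $(f^0)'=a_+$ on a half-line. The total drift of the optimal process is bounded. Hence, for large $h$,
\[
0\le a_+-\Phi_h^0(q,h)=\E\big[a_+-(f^0)'(X_T)\mid X_q=h\big]\le C\,\pP(h+B_{T-q}\le C)\le Ce^{-ch^2}.
\]
On the other hand, $\ell_\gamma'(h)$ is the mean of an exponential tilt of a bounded nonconstant variable. Its distance to either of its limits at $\pm\infty$ is therefore at least $ce^{-C|h|}$. This contradicts \eqref{eq:copy}.
\end{proof}

\begin{lem}[Uniform Gap]\label{lem:unif}
There is $\rho>1$ such that $\Lambda_\pi(\mu)\le\Lambda_\pi(0)+\mu^2/(2\rho)$ for all $\pi$ on $\Omega$ and all $\mu\in\R$.
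\end{lem}

\begin{proof}
Suppose not. Then there are $\pi_n\to\pi$ and $\mu_n\ne0$ with $\Lambda_{\pi_n}(\mu_n)-\Lambda_{\pi_n}(0)\ge(1-1/n)\mu_n^2/2$. The functions $\Lambda_\pi$ are uniformly Lipschitz, so $\mu_n$ is bounded. By Lemma~\ref{lem:strict} and continuity, $\mu_n\to0$. By Cauchy's mean value theorem, after moving $\mu_n$ closer to $0$ we may assume that
\begin{equation}\label{eq:slope}
\Lambda_{\pi_n}'(\mu_n)/\mu_n\ge1-1/n .
\end{equation}
We use the notation of Lemma~\ref{lem:min} for a minimizer at $(\pi_n,\mu_n)$, and drop the index $n$.

Suppose first that $\pi\ne\delta_0$. Then $T$ is bounded below. Since $\int\zeta\,dt=\chi\le1$, we have $\zeta(T/2)\le2/T$. So $\Phi_{hhh}(0,\cdot)$ is bounded uniformly in $n$, and \eqref{eq:small} contradicts \eqref{eq:slope}.

Suppose now that $\pi=\delta_0$. By monotonicity of $\zeta$, \eqref{eq:idZ}, convexity of $\Lambda$ and the union bound for Gaussian maxima,
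\[
\frac{T\chi}2\le\int_0^Tt\zeta\,dt=\Lambda(\mu)-\mu\Lambda'(\mu)\le\Lambda(0)\le T\sqrt{\Ent(\pi_n)} .
\]
Hence $\chi\to0$. By \eqref{eq:slope} and $M^2\le q\,\E y^2$, we have $q>0$ and $\mu^2/q\le4$. With $\eta=\Phi_h(q,\cdot)$,
\[
\frac M\mu=\int_0^1\E\big[y^2\,\eta'(s\mu y+\sqrt qz)\big]\,ds .
\]
By Jensen's inequality, the density of $X_q$ with respect to $N(0,q)$ is bounded below uniformly in $n$. For fixed $s$ and $y$, the density of $N(s\mu y,q)$ with respect to the law of $X_q$ is therefore uniformly bounded in $L^4$. H\"older's inequality gives
\[
\frac M\mu\le C\|\eta'(X_q)\|_{4/3}\le C\|\eta'(X_q)\|_1^{1/2}\|\eta'(X_q)\|_2^{1/2}\le C\sqrt\chi\longrightarrow0 .
\]
This again contradicts \eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ML}]
Take $\delta=(\rho^2-1)\lambda_*$, and let $\rho_\lambda=\sqrt{\lambda/\lambda_*}<\rho$. Let $\hat\pi$ be the empirical measure of $\hat\bx=\hat\bx_N$, and let $R=\langle\hat\bx,\by\rangle/N$. Uniform convergence and Lemma~\ref{lem:unif}, applied with $\mu=\rho R$, give
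\[
\frac{H(\hat\bx)}N\le\Lambda_{\hat\pi}(\rho R)-\rho R^2+o(1)\le\Lambda_{\hat\pi}(0)-\frac\rho2R^2+o(1).
\]
Comparing $\hat\bx$ with the permutation of $\hat\bx$ that maximizes $H$ gives
\[
\frac{H(\hat\bx)}N+\frac{\rho_\lambda}2R^2\ge\Lambda_{\hat\pi}(0)-o(1).
\]
Therefore $(\rho-\rho_\lambda)R^2\le o(1)$, uniformly in the choice of $\hat\bx$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:crit} and Corollary~\ref{cor:strict}}\label{sec:crit}

Take $\beta=1$. We measure the overlap with $\by$ rather than $\bx^0$, which only rescales $M$. Let $\Lambda(\theta,\mu)=\Lambda_{e^{\theta x^2}\pP_X}(\mu)$, a convex differentiable function on $\R^2$. Theorems 1.2 and 1.4 of \cite{CI} express the function of \cite{GKKZ} as
\[
\varphi_\lambda=U_\lambda-\Lambda^*,\qquad U_\lambda(S,M)=\frac{1+\beta_S}4S^2+\frac{\rho_\lambda}2M^2,\qquad\rho_\lambda=\sqrt{\lambda/\lambda_*}.
\]
At a maximizer $(S,M)$, the gradient of the smooth function $U_\lambda$ is a subgradient of the convex function $\Lambda^*$. So with $\theta=(1+\beta_S)S/2$ and $\mu=\rho_\lambda M$,
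\begin{equation}\label{eq:max}
\nabla\Lambda(\theta,\mu)=(S,M),\qquad\varphi_\lambda(S,M)=U_\lambda(S,M)+\Lambda(\theta,\mu)-\theta S-\mu M .
\end{equation}

\subsection{Necessity}

Since $y$ is centered, $\partial_\mu\Lambda(\theta,0)=0$. Hence $-\Lambda^*(S,0)=\inf_\theta(\Lambda(\theta,0)-\theta S)$. Choosing $\mu=M$ in the Legendre transform and applying Lemma~\ref{lem:quad}, we get
\begin{equation}\label{eq:nish}
\varphi_{\lambda_*}(S,M)\le\varphi_0(S,0)\qquad\text{for all }(S,M).
\end{equation}
This proves $\lambda_c\ge\lambda_*$.

Suppose that $\lambda_c=\lambda_*$. For $\lambda>\lambda_*$, a maximizer $(S_\lambda,M_\lambda)$ has $M_\lambda\ne0$. By \eqref{eq:max} and \eqref{eq:small},
\[
1\le\rho_\lambda\big(\E y^2+C\rho_\lambda|M_\lambda|\big),
\]
where $C$ depends only on $\pP_0$ and $\supp\pP_X$. Since $\E y^2<1$, $M_\lambda$ stays away from $0$ as $\lambda\downarrow\lambda_*$. By upper semicontinuity, $\varphi_{\lambda_*}$ has a maximizer $(S,M)$ with $M\ne0$. By \eqref{eq:nish}, $(S,0)$ maximizes both $\varphi_{\lambda_*}$ and $\varphi_0$. The two maximizers have the same $\theta$, so \eqref{eq:max} gives $\Lambda(\theta,M)=\Lambda(\theta,0)+M^2/2$. Proposition~\ref{prop:rigid} now yields \eqref{eq:copy}, and $m\le1$ because $\zeta^0\le1$.

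\subsection{Sufficiency}

We first record a computation that does not use the optimality of $\zeta^0$. Assume \eqref{eq:copy}, with the sign $+$ after replacing $y$ by $-y$ if necessary. On $[0,q]$, the function $e^{m\Phi^0}$ solves the backward heat equation. So $m\Phi^0(t,h)=\ell_{mt}(\sqrt mh)+\mathrm{const}$, and the optimal process is the corresponding Doob transform. Thus $X^0_t$ has the law of $\sqrt m\,ty+B_t$. The I-MMSE identity \cite{GSV} gives, for $t\le q$,
\begin{equation}\label{eq:G0}
\Gamma^0(t)=\frac2mD'(mt),\qquad G^0(t)-G^0(0)=\frac2{m^2}\Big(\frac{(mt)^2}4-D(mt)\Big)\ge0,
\end{equation}
with equality at $t=q$.

Now let $(S,0)$ and $\zeta^0$ be as in Theorem~\ref{thm:crit}. Put $\theta=(1+\beta_S)S/2$, $\mu=\sqrt mq$ and $\zeta=\zeta^0\one_{[q,T)}$. We check that $\zeta$ is a minimizer at field $\mu y$.

The point $0$ lies in the support of $\zeta^0(dt)$, so it minimizes $G^0$. By \eqref{eq:G0}, so does $q$. Hence $\Gamma^0(q)=q$ and $(\Gamma^0)'(q)\le1$. The variables $X_q$ and $X^0_q$ have the same law, so $\Gamma=\Gamma^0$ on $[q,T]$. On $[0,q]$ the process $\Phi_{hh}(t,X_t)$ is a martingale, so $\Gamma$ is convex there, and therefore $\Gamma(t)\ge t$. It follows that $G\ge G(q)$ everywhere, with equality on the support of $\zeta(dt)$. So $\zeta$ is a minimizer.

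Evaluating the two functionals with \eqref{eq:copy}, we find
\[
\Lambda(\theta,\mu)-\Lambda(\theta,0)=\frac{D(\gamma)}m+\frac{mq^2}4=\frac{\mu^2}2 .
\]
Lemma~\ref{lem:quad} holds for all values of the two parameters, so $\nabla\Lambda(\theta,\mu)=(\partial_\theta\Lambda(\theta,0),\mu)=(S,\mu)$. Consequently $\varphi_{\lambda_*}(S,\mu)=\varphi_0(S,0)=F(0)$. Since $\mu\ne0$, we get $F(\lambda)>F(0)$ for every $\lambda>\lambda_*$. This proves Theorem~\ref{thm:crit}. \qed

\subsection{Proof of Corollary~\ref{cor:strict}}

Suppose that $\lambda_c=\lambda_*$. Rescale to $\beta=1$, and let $P$ be the tilted prior in Theorem~\ref{thm:crit}. It is bounded above and below by constant multiples of the law of $\alpha y$, where $\alpha=(\beta^2/\lambda_*)^{1/4}$. Comparing the ranges of the derivatives of the two sides of \eqref{eq:copy} gives $\alpha=m^{-1/2}$. We show that $m=1$.

\emph{Finite support.} Let $a_+$ be the largest atom of $P$ and $d_+$ its distance to the next one. Then $a_+-f_P'(h)$ is comparable to $\min(1,e^{-d_+h})$. We have $\Phi^0_h(q,h)=\E[f_P'(X_T)\mid X_q=h]$, and $X_T-X_q$ differs from a Gaussian variable by a bounded amount. So $a_+-\Phi^0_h(q,h)$ is comparable to $e^{-d_+h}$ as $h\to\infty$. The same argument applies at $-\infty$.

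Let $d$ be the sum of the top and bottom gaps in the support of $y$. The two decay rates add up to $\alpha d$ for the left side of \eqref{eq:copy}, and to $\sqrt m\,d$ for the right side. Hence $m^{-1/2}=m^{1/2}$.

\emph{No atoms.} Let $L$ be the diameter of the support of $y$, and for $h\ge0$ put
\[
r(h)=Lh-\log\E e^{hy}-\log\E e^{-hy}.
\]
Then $r(h)=o(h)$, and $r(h)\to\infty$ because $y$ has no atoms. Since $\Phi^0(q,\cdot)-f_P$ is bounded, \eqref{eq:copy} gives $r(h/\sqrt m)=r(\sqrt mh)/m+O(1)$. In other words, $r(h)\le m\,r(h/m)+C$. If $m<1$, iteration gives
\[
r(h)\le m^nr(h/m^n)+\frac C{1-m}\longrightarrow\frac C{1-m}\qquad(n\to\infty),
\]
which contradicts $r\to\infty$.

So $m=1$ in both cases. Then $\beta^2=\lambda_*$ and $\zeta^0\equiv1$, and \eqref{eq:copy} says that $P$ is proportional to the law of $\pm y$. By \eqref{eq:max}, $S=\E y^2=\sqrt{\lambda_*}$. Undoing the rescaling turns the tilt in Theorem~\ref{thm:crit} into $e^{(\beta^2+\beta_S)x^2/2}$. \qed

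\begin{rem}\label{rem:cont}
Hypothesis~\ref{hyp:hard} cannot be dropped from Theorem~\ref{thm:crit}. Take the Rademacher prior with $\beta=1$. At zero field the unique Parisi measure of this critical SK model is $\delta_0$, so \eqref{eq:idP} gives $\chi\to1$ as $\mu\to0$. By \eqref{eq:small}, $\Lambda(\mu)-\Lambda(0)\sim\mu^2\E y^2/2$. Hence $F(\lambda)>F(0)$ as soon as $\rho_\lambda\E y^2=\sqrt\lambda>1$. This single model therefore reaches the threshold for every $\pP_0$ with $\lambda_*=1$.
\end{rem}

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

Here $\beta_S=-1$, so the tilt in Theorem~\ref{thm:crit} is trivial. Put $m=1/n$ and $q=n\gamma$, take $T$ large, and let $\zeta^0=1/n$ on $[0,q)$ and $\zeta^0=1$ on $[q,T)$. By the definition of $\pP_n$,
\[
\Phi^0(q,h)=\log\int e^{hx-qx^2/2}\,d\pP_n(x)+\mathrm{const}=n\,\ell_\gamma(h/\sqrt n)+\mathrm{const}.
\]
This is \eqref{eq:copy}. It remains to show that $\zeta^0$ is a minimizer, that is, that $0$ and $q$ minimize $G^0$. By \eqref{eq:G0}, $G^0\ge G^0(0)=G^0(q)$ on $[0,q]$. Also $\Gamma^0(q)=q$, because $D'(\gamma)=\gamma/2$ at a contact point.

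Consider the times $q+s$ with $s>0$. The variable $h=X^0_q/\sqrt n$ has the law of $\gamma y+\sqrt\gamma z$, whatever the value of $n$. Given $h$, let $w_1,w_2,\dots$ be independent, with the law of $y$ tilted by $e^{hy-\gamma y^2/2}$, and let $\sigma_n=(w_1+\dots+w_n)/\sqrt n$. Since $\zeta^0=1$ after time $q$, conditionally on $h$ the process $X^0_{q+s}-X^0_q$ has the law of $s\sigma_n+B_s$, and $u^0_{q+s}$ is the corresponding posterior mean of $\sigma_n$. By the I-MMSE identity,
\[
G^0(q)-G^0(q+s)=\int_0^s\big(\Gamma^0(q+t)-\Gamma^0(q)-t\big)\,dt=s\,\E\operatorname{Var}(w_1\mid h)-2I_n(s)-\frac{s^2}2,
\]
where $I_n(s)$ is the mutual information between $\sigma_n$ and $\sqrt s\,\sigma_n+z'$ given $h$, for a fresh standard Gaussian $z'$.

Given $h$, the variable $\sqrt s\,\sigma_n+z'$ is distributed as a normalized sum of $n$ independent copies of $\sqrt s\,w_1+z'$. The entropy power inequality \cite{Sta} therefore gives $I_n(s)\ge I_1(s)$. So the last display is at most its value for $n=1$. For $n=1$ the prior is the law of $y$, and \eqref{eq:G0} holds with $m=1$ at all times. We conclude that
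\[
G^0(q)-G^0(q+s)\le2\Big(D(\gamma+s)-\frac{(\gamma+s)^2}4\Big)\le0 .
\]
Thus $\zeta^0$ is a minimizer, and Theorem~\ref{thm:crit} gives $\lambda_c=\lambda_*$. \qed

\end{document}
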